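\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\size}{\mathrm{size}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{Optimality of the Sparse Metric for Finding Community Structure in Complex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quality of a community structure is commonly certified by a linear program that bounds the maximum modularity. On a network with $n$ nodes and $m$ edges, the \emph{sparse metric} of Dinh and Thai reduces this program from $\Theta(n^3)$ to $O(mn)$ inequalities. We ask whether any linear program, with arbitrary constraints and auxiliary variables, can give the same bound with fewer. First, we show that both $n^3$ and $mn$ are optimal in the worst case up to constant factors. In particular, the metric polytope has extension complexity $\Theta(n^3)$. Second, we determine the smallest size up to a factor $n^{o(1)}$ for each graph whose connectivity is carried by paths of $n^{o(1)}$ edges: it is the sum of the vertex connectivities of all pairs of nodes. Third, we let the program exploit the degree sequence, so that its objective needs only $m+1$ variables. It still needs $n^{2-o(1)}$ inequalities on \emph{every} power-law network with exponent $\beta>2$ whose modularity is bounded away from one. All results are unconditional.
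\end{abstract}

\section{Introduction}
Social, biological and technological networks tend to contain groups of nodes that interact mostly among themselves. The usual way to find these \emph{communities} is to maximize the \emph{modularity} of Newman and Girvan \cite{NG04}. The problem is NP-hard \cite{Brandes08}, so a computed partition comes with a guarantee only when we also have an upper bound on the optimum.

The standard upper bound is the linear program (LP) used by Agarwal and Kempe \cite{AK08}, which goes back to clique partitioning \cite{GW89}. It has a distance variable for each pair of nodes and $3\binom n3$ triangle inequalities. Dinh and Thai \cite{DT11} proved that $O(mn)$ of these, the \emph{sparse metric}, give the same bound. This moved the reach of the method from hundreds of nodes to a few thousand. They later reduced the constraints of each pair to a vertex cut \cite{DT15}, and further redundant constraints were found in \cite{MS15}. For the related cycle relaxation of maximum cut, a formulation of size $O(mn)$ is due to Barahona \cite{Barahona93}.

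These works leave open how far the reduction can go. Showing that the remaining constraints are irredundant does not answer the question, since auxiliary variables can shrink a linear program exponentially. Modularity also offers a specific reason for hope. Its objective is a sparse matrix minus a matrix of rank one, so on a sparse network one might expect a formulation of nearly linear size.

Lower bounds that allow auxiliary variables begin with Yannakakis \cite{Yannakakis91}. They are best developed for NP-hard problems \cite{Fiorini15,CLRS16,GHT18}, where the exact exponent is seldom the issue. Tight polynomial bounds are much rarer. The closest result we know is the recent bound $\Omega(n^3/\log^7 n)$ of Pelleriti and Pokutta for the spanning tree polytope \cite{PP26}. It transfers through clique minors to $\Omega(n^{3/2}/\log^7 n)$ on certain sparse graphs. For the modularity LP we know of no earlier lower bound of this kind.

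In this paper, we show that the sparse metric is essentially as small as a formulation can be. Our first result is that any $t$ triangle inequalities need at least $4t/9$ inequalities in every formulation (Theorem~\ref{thm:tri}). Moreover, $\Omega(mn)$ inequalities are needed at every density just to match the bound on unweighted networks (Theorem~\ref{thm:unw}). These two proofs are short.

Our second result concerns an arbitrary given graph. Up to a factor $n^{o(1)}$, a formulation needs one inequality for each short path in a system of disjoint paths, summed over all pairs of nodes (Theorem~\ref{thm:kappa}). Thus the vertex-cut formulation of \cite{DT15} is nearly optimal graph by graph whenever short paths carry the connectivity.

Our third result rules out a substantial gain from the rank-one structure. For every power-law network with $\beta>2$, either the trivial bound $Q\le1$ is already within $\varepsilon$ of the optimum, or reproducing the LP bound takes $n^{2-o(1)}$ inequalities even with the degrees fixed (Theorem~\ref{thm:power}). The exponent $2$ is optimal, whereas clique minors in a sparse graph cannot give more than $3/2$.

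\textbf{Organization.} Section~\ref{sec:pre} defines formulations and their size. Section~\ref{sec:worst} gives the worst-case bounds. Section~\ref{sec:each} treats individual graphs, and Section~\ref{sec:power} treats power-law networks. Section~\ref{sec:dis} discusses the limits of the results.

\section{Preliminaries}
\label{sec:pre}
Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes and $m$ edges. A \emph{network on} $G$ is a nonzero, nonnegative, symmetric matrix $A$ with $A_{ij}=0$ whenever $i\ne j$ are not adjacent. Diagonal entries are loops, which arise whenever nodes are merged \cite{Arenas07}. The degrees are $k_i=\sum_jA_{ij}$, and $W=\sum_ik_i$. For a vector $d$ indexed by pairs of nodes, put
\begin{equation}
\label{eq:Q}
Q_A(d)=\frac2W\sum_{i<j}\Big(\frac{k_ik_j}{W}-A_{ij}\Big)d_{ij}.
\end{equation}
A partition of $V$ is encoded by $d_{ij}=0$ inside communities and $d_{ij}=1$ between them, and then (\ref{eq:Q}) is its modularity. The \emph{cut vector} $d^S$ encodes the partition $\{S,V\setminus S\}$. We write $Q_{\rm opt}(G)$ for the maximum modularity of $G$ with unit weights, and $d(P)$ for the sum of $d$ over the edges of a path $P$. Logarithms are to base $2$ unless a base is shown.

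The \emph{metric polytope} $\M_n$ consists of all $d$ with entries in $[0,1]$ that satisfy the triangle inequalities $d_{ik}+d_{kj}\ge d_{ij}$. The complete linear program, LP$_{\rm complete}$, has the value
\[
\LP(A)=\max_{d\in\M_n}Q_A(d).
\]
The program LP$_{\rm sparse}$ of \cite{DT11} keeps a triangle inequality only if $ik$ or $kj$ is an edge.

The \emph{size} of a linear system is its number of inequalities; variables and equations are free. A \emph{formulation for} $G$ is a system in $d$ and any auxiliary variables whose feasible set $K$ has two properties:
\begin{enumerate}
\item the vector of every partition extends to a point of $K$;
\item $\max_KQ_A\le\LP(A)$ for every network $A$ on $G$.
\end{enumerate}
Hence a formulation gives a valid bound that is at least as good as LP$_{\rm complete}$. As in LP$_{\rm sparse}$, the constraints may depend on $G$, while the weights enter through the objective. Some such rule is necessary, since a single known number is the value of a program of size one. Let $\size(G)$ be the least size of a formulation for $G$.

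A \emph{rectangle} of a nonnegative matrix is a product of a set of rows and a set of columns on which all entries are positive. The \emph{cover number} is the least number of rectangles that cover all positive entries.

\begin{lemma}[Yannakakis \cite{Yannakakis91}]
\label{lem:Y}
Let $K$ be the feasible set of a system of size $N$. Let $f_a$ be affine functions with minimum $0$ on $K$, and let $p_b$ be points of $K$. Then the matrix $(f_a(p_b))$ has rank and cover number at most $N$.
\end{lemma}
\begin{IEEEproof}
Write the inequalities as $s_j\ge0$. By duality, $f_a=\sum_j\lambda_{aj}s_j$ on $K$ with $\lambda_{aj}\ge0$. This bounds the rank, and the sets $\{a:\lambda_{aj}>0\}\times\{b:s_j(p_b)>0\}$ form a cover.
\end{IEEEproof}

\section{The Complete and the Sparse Formulations}
\label{sec:worst}
\subsection{Triangle Inequalities Cannot Be Compressed}
\begin{lemma}
\label{lem:tri}
Take $t$ distinct triangle inequalities as rows and all $S\subseteq V$ as columns. The matrix with entries $d^S_{ik}+d^S_{kj}-d^S_{ij}$ has cover number at least $4t/9$.
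\end{lemma}
\begin{IEEEproof}
An entry is positive exactly when $S$ separates $k$ from both $i$ and $j$. Give each positive entry the weight $2^{-n}$, so that the total weight is $t/4$.

Consider a nonempty rectangle, and view its rows as a hypergraph of triples with $c$ connected components. On a component with $v\ge3$ nodes, all columns induce the same bipartition, say with sides $a+b=v$. A uniformly random $S$ induces it with probability $2^{1-v}\le1/4$, independently for different components. The component contains at most
\[
a\binom b2+b\binom a2\le\Big\lfloor\frac{v^2}4\Big\rfloor\frac{v-2}2
\]
rows. Multiplied by $2^{1-v}$, the right side is $\frac14,\frac12,\frac9{16},\frac9{16}$ for $v=3,4,5,6$, and it decreases afterwards. The rectangle therefore has weight at most $c\cdot\frac9{16}\cdot4^{1-c}\le\frac9{16}$.
\end{IEEEproof}

\begin{theorem}
\label{thm:tri}
Suppose that every cut vector extends to a solution of a linear system, and that the system implies $t$ distinct triangle inequalities. Then its size is at least $4t/9$. In particular, a system that projects onto $\M_n$ has size at least $\frac43\binom n3$. For every $G$, a system that projects onto the feasible set of LP$_{\rm sparse}$ has size at least $\frac49m(n-2)$.
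\end{theorem}
\begin{IEEEproof}
Combine Lemmas~\ref{lem:Y} and~\ref{lem:tri}. An inequality of LP$_{\rm sparse}$ is specified by an ordered edge and a third node, and each is specified at most twice. So there are at least $m(n-2)$ of them.
\end{IEEEproof}

\subsection{Unweighted Networks}
A formulation need not imply the triangle inequalities; it only has to bound modularity well. The next lemma handles this weaker requirement and is also the basis of Section~\ref{sec:power}. Its matrix is a multipartite form of the unique disjointness matrix of \cite{Fiorini15}. The induction follows an idea of Kaibel and Weltge \cite{KW15}.

Write $[q]=\{1,\dots,q\}$. For $y\in[q_1]\times\dots\times[q_\ell]$ and $X=(X_1,\dots,X_\ell)$ with $X_a\subseteq[q_a]$, let $\langle y,X\rangle$ be the number of indices $a$ with $y_a\in X_a$.

\begin{lemma}
\label{lem:key}
The matrix with entries $(\langle y,X\rangle-1)^2$ has cover number at least $\prod_a(q_a/2)$.
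\end{lemma}
\begin{IEEEproof}
Call $(y,X)$ \emph{disjoint} if $\langle y,X\rangle=0$. There are $\prod_aq_a2^{q_a-1}$ disjoint pairs, and all must be covered. We show by induction on $\ell$ that a rectangle $R\times\X$ contains at most $2^{q_1+\dots+q_\ell}$ of them. The case $\ell=0$ is trivial.

For $T\subseteq[q_\ell]$, define on the first $\ell-1$ coordinates
\begin{align*}
R^T&=\{y':(y',i)\in R\text{ for some }i\in T\},\\
\X^T&=\{X':(X',Z)\in\X\text{ for some }Z\subseteq[q_\ell]\setminus T\}.
\end{align*}
Such $i$ and $Z$ add nothing to $\langle y',X'\rangle$, so $R^T\times\X^T$ is a rectangle of the smaller matrix.

Fix a disjoint pair $(y',X')$. Let $I=\{i:(y',i)\in R\}$ and $\mathcal Z=\{Z:(X',Z)\in\X\}$. Every $Z\in\mathcal Z$ avoids $I$, as otherwise $R\times\X$ would contain a zero entry. Thus $(y',X')$ has exactly $|I||\mathcal Z|$ extensions to a disjoint pair of $R\times\X$. The sets
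\[
T=\{i\}\cup\big([q_\ell]\setminus(I\cup Z)\big),\qquad i\in I,\ Z\in\mathcal Z,
\]
are all different, and each satisfies $(y',X')\in R^T\times\X^T$. Hence $R\times\X$ has no more disjoint pairs than the $2^{q_\ell}$ rectangles $R^T\times\X^T$ have in total. The induction hypothesis completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{thm:unw}
For all $2n\le m\le\binom n2$ there is a graph $G$ with $n$ nodes, $m$ edges and $\size(G)=\Omega(mn)$. This remains true if property~2 is required only for unweighted simple subgraphs of $G$.
\end{theorem}
\begin{IEEEproof}
Let $a=\lfloor m/n\rfloor$, and let $G$ be any graph with $m$ edges that contains $K_{a,n-a}$. Fix a node $o$ on the side of size $a$, and let $v$ range over the rest of that side. Let $u$ and $w$ range over two disjoint sets of $\lfloor(n-a)/2\rfloor$ nodes on the other side. If $A$ is the four-cycle $o,u,v,w$, then
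\[
-8Q_A(d)=d_{ou}+d_{uv}+d_{vw}+d_{wo}-d_{ov}-d_{uw}.
\]
This is half the sum of four triangle slacks, so $\LP(A)=0$. On a cut with indicator $s$ and $s_o=0$, it equals $(s_u+s_w+(1-s_v)-1)^2$. We obtain the matrix of Lemma~\ref{lem:key} with $\ell=3$. By Lemma~\ref{lem:Y}, the size is at least $(a-1)\lfloor(n-a)/2\rfloor^2/8=\Omega(mn)$.
\end{IEEEproof}

\section{The Smallest Formulation for a Given Graph}
\label{sec:each}
Let $\kappa_L(i,j)$ be the largest number of internally disjoint paths from $i$ to $j$ in $G$, each with at least $2$ and at most $L$ edges. Put $\kappa_L(G)=\sum_{i<j}\kappa_L(i,j)$. We omit $L$ when there is no upper limit on the length.

\begin{theorem}
\label{thm:kappa}
There is an absolute constant $C$ such that for every connected graph $G$ and every $2\le L\le n$,
\[
\binom{n-1}2\le\size(G)\le\kappa(G)+n^2
\]
and
\begin{equation}
\label{eq:kappa}
\size(G)\ge\kappa_L(G)\,2^{-C\sqrt{\log n\cdot\log(L\log n)}}.
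\end{equation}
\end{theorem}

Thus $\size(G)=\kappa(G)\,n^{\pm o(1)}$ whenever $\kappa_L(G)\ge\kappa(G)\,n^{-o(1)}$ for some $L=n^{o(1)}$. The next two subsections prove the theorem.

\subsection{Vertex Cuts and Path Networks}
The upper bound is the formulation of \cite{DT15}, whose proof we recall. By Menger's theorem, some set of $\kappa(i,j)$ nodes meets the interior of every $i$--$j$ path with at least two edges. Keep $0\le d\le1$, and keep $d_{ik}+d_{kj}\ge d_{ij}$ for the nodes $k$ of this set. Induction on the number of edges gives $d_{ij}\le d(P)$ for every $i$--$j$ path $P$.

Let $d^*$ be the shortest-path distance in $G$ with edge lengths $d$, truncated at $1$. Then $d^*\in\M_n$ and $d^*\ge d$, with equality on edges. Non-edges have nonnegative coefficients in (\ref{eq:Q}), so $Q_A(d)\le Q_A(d^*)\le\LP(A)$. The same argument shows that LP$_{\rm sparse}$ has value $\LP(A)$ for every network $A$ on $G$.

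For the lower bounds, we turn each path into a modularity instance.

\begin{proposition}
\label{prop:path}
For every path $P=v_0\dots v_t$ of $G$ there are a network $A$ on $G$ and numbers $\pi_a>0$ such that $f_P=-Q_A$ satisfies
\begin{equation}
\label{eq:fP}
f_P(d)=2\sum_{a<b}\pi_a\pi_b\big(d(v_a\dots v_b)-d_{v_av_b}\big).
\end{equation}
Hence $f_P$ has minimum $0$ on every formulation, and $f_P(d^S)>0$ exactly when $S$ cuts at least two edges of $P$.
\end{proposition}
\begin{IEEEproof}
Let $F_{t+1}=1$, let $F_a=F_{a+1}^2/2$ for $1\le a\le t$, and let $F_0=0$. Put $\pi_a=F_{a+1}-F_a$ and $c_a=F_a(1-F_a)$. Give the edge $v_{a-1}v_a$ the weight $c_a$, and give $v_a$ the diagonal entry
\[
\pi_a-c_a-c_{a+1}=F_{a+1}^2-2F_a+F_a^2\ge0.
\]
Then $v_a$ has degree $\pi_a$ and $W=1$. Since $c_e=\sum_{a<e\le b}\pi_a\pi_b$, equation (\ref{eq:Q}) becomes (\ref{eq:fP}). Each term is nonnegative on $\M_n$, so $\LP(A)=0$. At $d^S$, a term is positive exactly when its subpath is cut at least twice.
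\end{IEEEproof}

Now take the $\binom{n-1}2$ paths with at least two edges in a spanning tree of $G$. Their forms $f_P$ are linearly independent: in any combination, the variable for the two ends of a longest path occurs only once. Cut vectors span the whole space, because $d^{\{i\}}+d^{\{j\}}-d^{\{i,j\}}$ is twice a unit vector. The rank bound in Lemma~\ref{lem:Y} gives $\size(G)\ge\binom{n-1}2$.

\subsection{The Lower Bound for Short Paths}
A uniformly random cut, as in Lemma~\ref{lem:tri}, would lose a factor exponential in $L$. Instead, we test each path against cuts made from the paths parallel to it.

\begin{IEEEproof}[Proof of (\ref{eq:kappa})]
Let $N=\size(G)$, so that $N\le n^3$. For each pair $i,j$, fix $\kappa_L(i,j)$ paths as in the definition. Declare each node a \emph{terminal} independently with probability $1/L$. Keep a path if its ends are terminals and its inner nodes are not, which has probability at least $1/(3L^2)$. We can therefore fix terminals for which the kept family $\T$ satisfies
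\[
\kappa_L(G)/(3L^2)\le|\T|\le n^3.
\]
The \emph{bundle} of $P\in\T$ is the set of paths of $\T$ with the same ends as $P$. By Lemma~\ref{lem:Y}, the matrix $(f_P(d^S))$ with rows $\T$ has a cover by $N$ rectangles.

Let $h\ge1$ be an integer, and put
\begin{align*}
\theta&=n^{-3/h},&\Lambda&=3\log n,\\
\nu&=1+L^h/\theta+2L\Lambda,&\zeta&=L^2\Lambda.
\end{align*}

\emph{Good paths.} For a set $Y$ of nodes, let $\T_Y$ consist of the paths of $\T$ whose interior contains $Y$. If $\T_Y\neq\emptyset$, call a node $z\notin Y$ \emph{$Y$-heavy} when $|\T_{Y\cup\{z\}}|>\theta|\T_Y|$. At most $L/\theta$ nodes are $Y$-heavy.

A path $P'\ne P$ in the bundle of $P$ is \emph{good for} $P$ if none of its inner nodes is $Y$-heavy for any set $Y$ of fewer than $h$ inner nodes of $P$. There are at most $L^{h-1}$ such sets $Y$, and the paths of a bundle have disjoint interiors. So at most $1+L^h/\theta$ paths of the bundle are not good for $P$.

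\emph{Assigning paths to rectangles.} Given $P$, select each good path independently with probability $1/(2L)$. Let $S$ consist of the two ends of $P$ and all nodes of the selected paths. Then $S$ cuts $P$ twice, so $(P,S)$ is covered. Some rectangle $R\times\X$ contains $(P,S)$ with probability at least $1/N\ge2^{-\Lambda}$, and we assign $P$ to it. This rectangle has two properties.

(a) \emph{At most $\nu$ paths of $R$ lie in the bundle of $P$.} A selected path is not cut by $S$, so it cannot belong to $R$ when $S\in\X$. If $R$ contains $g$ good paths, then $(1-\frac1{2L})^g\ge2^{-\Lambda}$, and thus $g\le2L\Lambda$.

(b) \emph{There is a set $Z(P)$ of at most $\zeta$ inner nodes of good paths that meets the interior of every path of $R$ outside the bundle.} Let $P''$ be such a path, and let $\mathcal G(P'')$ be the set of good paths whose interior it meets. This set has at most $L$ members. If none of them is selected, then $S$ contains no inner node and at most one end of $P''$. In that case $P''$ is cut at most once, so $S\notin\X$.

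Therefore $S\in\X$ requires a selected path in every $\mathcal G(P'')$. For each $P''$ this has probability at most $1/2$. It follows that the sets $\mathcal G(P'')$ are nonempty, and that at most $\Lambda$ of them are pairwise disjoint. A maximal disjoint subfamily has at most $L\Lambda$ paths in its union, and this union meets every $\mathcal G(P'')$. The inner nodes of these paths form $Z(P)$.

\emph{Few paths share a rectangle.} Let $R^*$ be the set of paths assigned to one rectangle, and suppose that $|R^*|\ge2\nu(2\zeta)^h$. For $j=0,\dots,h$ we find a set $Y$ of $j$ nodes with
\begin{equation}
\label{eq:inc}
|R^*\cap\T_Y|\ge2\nu(2\zeta)^{h-j},\qquad|\T_Y|\le\theta^j|\T|.
\end{equation}
Start with $Y=\emptyset$. Given $Y$ with $j<h$, pick $P\in R^*\cap\T_Y$. By (a), at least half of $R^*\cap\T_Y$ lies outside the bundle of $P$. By (b), some $z\in Z(P)$ lies on at least a $1/(2\zeta)$ fraction of $R^*\cap\T_Y$. Since $z$ is an inner node of a path that is good for $P$, it is neither in $Y$ nor $Y$-heavy. Thus $Y\cup\{z\}$ satisfies (\ref{eq:inc}) for $j+1$.

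At $j=h$, (\ref{eq:inc}) gives $2\nu\le|\T_Y|\le1$, a contradiction. Hence
\[
N\ge\frac{\kappa_L(G)}{6L^2\nu(2\zeta)^h}\ge\frac{\kappa_L(G)}{n^{3/h}(L\log n)^{O(h)}}.
\]
Choosing $h=\lceil\sqrt{\log n/\log(L\log n)}\rceil$ proves (\ref{eq:kappa}).
\end{IEEEproof}

\subsection{Well-connected Graphs}
For $0<\alpha\le1$, call $G$ an \emph{$\alpha$-expander} if every set $U$ of at most $n/2$ nodes has at least $\alpha|U|$ neighbors outside $U$. From now on, $k_i$ is the degree of $i$ in $G$. On expanders, the degree sequence alone decides the size of the best formulation.

\begin{corollary}
If $G$ is an $\alpha$-expander with $\alpha=n^{-o(1)}$, then
\[
\size(G)=n^{\pm o(1)}\sum_{i<j}\min\{k_i,k_j\}.
\]
\end{corollary}
\begin{IEEEproof}
Let $k=\min\{k_i,k_j\}$. The upper bound follows from $\kappa(i,j)\le k$ and $k\ge1$. For the lower bound, put $L=2\lceil\log_{1+\alpha/2}n\rceil+2=n^{o(1)}$. Let $Z$ consist of $i$, $j$ and the nodes of a family of paths attaining $\kappa_L(i,j)$.

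Suppose that $|Z|\le\alpha k/4$. Then $i$ and $j$ each have at least $k/2$ neighbors outside $Z$. In $G-Z$, the balls around these two sets grow by a factor $1+\alpha/2$ until they exceed $n/2$ nodes. They then meet, which gives one more path with at most $L$ edges, a contradiction. So $L\kappa_L(i,j)+2\ge|Z|>\alpha k/4$. Sum over all pairs and apply both lower bounds of Theorem~\ref{thm:kappa}.
\end{IEEEproof}

When the whole graph is highly connected, no assumption on path lengths is needed.

\begin{corollary}
If $G$ is $k$-vertex-connected, then $\size(G)=\Omega(kn^2/\log^5n)$.
\end{corollary}
\begin{IEEEproof}
Such a graph has $c=\Omega(k/\log^5n)$ disjoint connected dominating sets \cite{CGK14}. If $c\le1$, use Theorem~\ref{thm:kappa}. Otherwise keep the $\lfloor c/2\rfloor$ smallest sets, which leave at least $n/2$ nodes unused. For each kept set $B$ and each pair $i,j$ of unused nodes, take an $i$--$j$ path $P$ with nonempty interior in $B$. On cuts that split no kept set, $f_P$ is positive exactly when $B$ is separated from both $i$ and $j$. Lemmas~\ref{lem:Y} and~\ref{lem:tri} give $\size(G)=\Omega(cn^2)$.
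\end{IEEEproof}

\section{Lower Bounds in Power-law Networks}
\label{sec:power}
\subsection{Formulations That Know the Degrees}
When $m=O(n)$, the bound $\size(G)=\Omega(n^2)$ is only a dimension count. It arises because the degrees of the network may vary, and it does not exclude a small program built for one degree sequence. We now fix the degrees.

Put $p_{ij}=k_ik_j/(2m)$. For $w\in[0,1]^E$, let $A^w$ have edge weights $w$ and loops that restore the degrees of $G$. The all-ones vector $w$ gives $G$ itself. By (\ref{eq:Q}),
\begin{equation}
\label{eq:U}
U(w):=m\,\LP(A^w)=\max_{d\in\M_n}\Big(\sum_{i<j}p_{ij}d_{ij}-\sum_{e\in E}w_ed_e\Big).
\end{equation}
A \emph{fixed-degree formulation} for $G$ is a linear system in $x\in\mathbb R^E$, $z\in\mathbb R$ and auxiliary variables, whose feasible set $K$ satisfies
\[
\max_K\Big(z-\sum_{e}w_ex_e\Big)=U(w)\quad\text{for all }w\in[0,1]^E.
\]
This covers every program that computes $U(w)$ with fixed constraints and an objective affine in $w$. Its objective has only $m+1$ variables, so dimension yields nothing beyond $O(m)$. The sparse metric is an example of size $O(mn)$.

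\begin{theorem}
\label{thm:power}
Fix $0<\varepsilon<1$ and $D\ge1$, and let $n$ be sufficiently large. Suppose that $G$ has no isolated node, that $\sum_{i:k_i>D}k_i\le\varepsilon m/4$, and that $Q_{\rm opt}(G)\le1-\varepsilon$. Then every fixed-degree formulation for $G$ has size at least
\[
n^2\,2^{-14\sqrt{\log n}}.
\]
\end{theorem}

In the power-law model of \cite{ACL00} there are $\lfloor e^a/k^\beta\rfloor$ nodes of degree $k\geq1$. For $\beta>2$, the nodes of degree above $D$ have total degree at most $e^aD^{2-\beta}/(\beta-2)$, while $m\ge\lfloor e^a\rfloor/2$. So the degree condition holds with $D$ depending only on $\beta$ and $\varepsilon$, however the edges are placed. It also forces $m\le Dn$, so the sparse metric has size $O(n^2)$ and the theorem is tight up to $n^{o(1)}$.

The proof has two parts:
\begin{itemize}
\item a particular graph $\Gamma$ forces a large formulation whenever it is a minor of $G$ with small branch sets (Lemma~\ref{lem:hard});
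\item a graph without such a minor has small separators, and hence modularity close to one (Lemma~\ref{lem:sep}).
\end{itemize}

\subsection{A Hard Minor}
The graph $\Gamma$ is the one used by Lincoln, Vassilevska Williams and Williams \cite{LVW18} to reduce clique problems to cycle problems. Fix integers $q,r\ge2$, and let $\ell=2r+1$. Positions and layers are numbered modulo $\ell$.

A node of layer $V_a$ assigns symbols from $[q]$ to the positions $a+1,\dots,a+r$. Nodes of $V_a$ and $V_{a+1}$ are adjacent if they agree on their common positions. An edge is therefore an assignment to a \emph{window} of $r+1$ consecutive positions. The graph has $\ell q^r$ nodes, each of degree $2q$. Every word $y\in[q]^\ell$ determines a cycle through all layers.

Call the nodes of $V_0$ \emph{sources} and those of $V_r$ \emph{sinks}. Orient the edges acyclically along the \emph{short side} $V_0,V_1,\dots,V_r$ and the \emph{long side} $V_0,V_{-1},\dots,V_{-r-1}=V_r$. The cycle of $y$ splits into a short path $P_y^-$ and a long path $P_y^+$, with the same source and sink. We use three facts.
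\begin{enumerate}
\item[(i)] Any two positions lie in a common window, since their cyclic distance is at most $r$.
\item[(ii)] A directed path with at most $r$ edges is determined by its ends, since these specify every position that it uses.
\item[(iii)] Every other directed path is $P_y^+$ for some $y$.
\end{enumerate}

A \emph{model} of $\Gamma$ in $G$ is a family of disjoint connected \emph{branch sets} $B_v$, one for each node $v$ of $\Gamma$, with an edge of $G$ between $B_u$ and $B_v$ whenever $uv$ is an edge of $\Gamma$. The \emph{volume} of a set is the sum of its degrees in $G$.

\begin{lemma}
\label{lem:hard}
Suppose that $G$ has no isolated node and contains a model of $\Gamma$ whose branch sets have volume at most $b$, where
\begin{equation}
\label{eq:load}
(r+2)^2(2q)^{r+1}b^2<2m.
\end{equation}
Then every fixed-degree formulation for $G$ has size at least $(q/2)^{2r+1}$.
\end{lemma}
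\begin{IEEEproof}
The objective (\ref{eq:U}) involves all pairs of nodes. We construct weights for which the optimal metrics can still move freely enough to encode Lemma~\ref{lem:key}.

\emph{Step 1: base lengths.} Choose $\tau\in(\frac{r+1}{r+2},1)$ and a small number $\phi(v)$ for each node of $\Gamma$, so that $1$, $\tau$ and all the $\phi(v)$ are linearly independent over the rationals. Give the arc $u\to v$ the length
\[
x^0_{uv}=\phi(v)-\phi(u)+\begin{cases}\tau/r&\text{on the short side},\\ \tau/(r+1)&\text{on the long side}.\end{cases}
\]
Paths may traverse arcs in either direction. No path has length exactly $1$. If the $\phi(v)$ are small enough, the following also hold. Every edge is longer than $1/(r+2)$ and is the unique shortest path between its ends. Both $P_y^-$ and $P_y^+$ are shortest paths, and their common length is less than $1$.

\begin{proposition}
\label{prop:geo}
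For any two nodes $u,v$ of $\Gamma$ there is a shortest path $\Pi_{uv}$ such that every shortest $u$--$v$ path arises from it by replacing some subpaths $P_y^-$ with $P_y^+$.
\end{proposition}
\begin{IEEEproof}
A path \emph{turns} at an inner node if both of its arcs there point in, or both point out. The coefficient of $\phi$ at an inner node in the length of the path is $\pm2$ at a turn and $0$ otherwise. By linear independence, all shortest $u$--$v$ paths turn at the same nodes. They visit these nodes in the same order, namely by distance from $u$. The turns divide each path into directed segments. By (ii) and (iii), a segment is determined by its ends unless it joins a source to a sink. Let $\Pi_{uv}$ use the short path in every such segment.
\end{IEEEproof}

In particular, $\Pi_{uv}=P_y^-$ when $u,v$ are the source and sink of $y$.

\emph{Step 2: perturbed lengths.} Let $X=(X_1,\dots,X_\ell)$ with $X_a\subseteq[q]$, and let $\xi_a$ be the indicator of $y_a\in X_a$. Then
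\[
(\langle y,X\rangle-1)^2=1-\sum_a\xi_a+2\sum_{a<a'}\xi_a\xi_{a'}.
\]
By (i), each term can be assigned to a window that contains its positions. This defines numbers $g^X_e$ on the edges of $\Gamma$ whose sum around the cycle of $y$ is $(\langle y,X\rangle-1)^2$. Put $x^X=x^0+\eta g^X$ on the long side and $x^X=x^0-\eta g^X$ on the short side. Then
\begin{equation}
\label{eq:gap}
x^X(P_y^+)-x^X(P_y^-)=\eta(\langle y,X\rangle-1)^2\ge0.
\end{equation}
Take $\eta>0$ so small that, for every $X$, lengths stay positive and all strict comparisons of path lengths with one another and with $1$ are preserved. By (\ref{eq:gap}) and Proposition~\ref{prop:geo}, each $\Pi_{uv}$ is a shortest path for every $x^X$.

Define $\rho^X\in\M_n$ as follows. For $i\in B_u$ and $j\in B_v$, let $\rho^X_{ij}$ be the $x^X$-distance from $u$ to $v$, truncated at $1$. A node outside the branch sets is at distance $1$ from all other nodes.

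\emph{Step 3: the weights.} Choose a spanning tree of each branch set, and one edge of $G$ to represent each edge of $\Gamma$. Let $E'$ be the set of all chosen edges. The metric $\rho^X$ vanishes on tree edges and equals $x^X$ on representatives.

Call distinct nodes $i\in B_u$, $j\in B_v$ \emph{near} if $x^0(\Pi_{uv})<1$; this includes the case $u=v$. All other pairs of nodes of $G$ are \emph{far}. For a near pair, let $\Pi'_{ij}$ be the path in $E'$ from $i$ to $j$ that follows $\Pi_{uv}$ through the trees. Set
\[
w^0_e=\sum_{\{i,j\}\text{ near}:\ e\in\Pi'_{ij}}p_{ij}.
\]
Then $w^0_e=0$ outside $E'$. For $e\in E'$, the two ends of $e$ contribute, so $w^0_e>0$.

A path of length less than $1$ has at most $r+1$ edges. At most $(r+2)^2(2q)^{r+1}$ such paths pass through a given node of $\Gamma$, and each contributes at most $b^2/(2m)$ to $w^0_e$. Hence $w^0_e<1$ by (\ref{eq:load}).

At $w=w^0$, the objective in (\ref{eq:U}) equals
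\[
\sum_{\text{far}}p_{ij}d_{ij}-\sum_{\text{near}}p_{ij}\big(d(\Pi'_{ij})-d_{ij}\big)\le\sum_{\text{far}}p_{ij}.
\]
Every $\rho^X$ attains equality. So every $\rho^X$ is optimal, and every optimal $d$ satisfies $d(\Pi'_{ij})=d_{ij}$ on all near pairs.

For a word $y$, choose $i$ and $j$ in the branch sets of its source and sink. Let $P'_y$ be the $i$--$j$ path in $E'$ that follows $P_y^+$. Then every optimal $d$ satisfies
\begin{equation}
\label{eq:fy}
f_y(d):=d(P'_y)-d(\Pi'_{ij})=d(P'_y)-d_{ij}\ge0.
\end{equation}
The form $f_y$ involves only the coordinates in $E'$, and (\ref{eq:gap}) gives $f_y(\rho^X)=\eta(\langle y,X\rangle-1)^2$.

\emph{Step 4: transfer to a formulation.} Let $K$ be a fixed-degree formulation of size $N$, and let $K_0$ be its optimal face at $w^0$. This face needs only one more equation, so it has size at most $N$.

Since $0<w^0_e<1$ on $E'$, we can perturb $w^0$ in every direction $\delta\in\mathbb R^{E'}$. The directional derivative of the value of a linear program is the maximum of the perturbation over the optimal face. Applying this to $K$ and to (\ref{eq:U}) gives
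\[
\max_{K_0}\,(-\delta\cdot x)=\max_{d\text{ optimal}}(-\delta\cdot d)\quad\text{for all }\delta\in\mathbb R^{E'}.
\]
Thus the two optimal faces have the same projection to $\mathbb R^{E'}$. By (\ref{eq:fy}), each $f_y$ is nonnegative on $K_0$. For each $X$, some point of $K_0$ agrees with $\rho^X$ on $E'$, so the minimum of $f_y$ is $0$. Lemmas~\ref{lem:Y} and~\ref{lem:key} give $N\ge(q/2)^\ell$.
\end{IEEEproof}

\subsection{Finding the Minor}
The next lemma is the minor-or-separator argument of Plotkin, Rao and Smith \cite{PRS94}, in the form used by Krivelevich and Nenadov (see \cite{Krivelevich19}). We include the proof because we need to control each branch set. The link between modularity below one and expanding subgraphs is due to Louf, McDiarmid and Skerman \cite{LMS23}.

\begin{lemma}
\label{lem:sep}
Let $F$ be a graph with $n'\le n$ nodes, let $0<\alpha\le1$, and put $s=2q(2\log_{1+\alpha}n+1)$. Either $F$ contains a model of $\Gamma$ whose branch sets have at most $s$ nodes, or deleting at most $\alpha n+\ell q^rs$ nodes leaves components of at most $3n'/4$ nodes.
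\end{lemma}
\begin{IEEEproof}
We maintain a partition of the nodes of $F$ into sets $T$, $B$ and $C$. The set $B$ is the union of the branch sets of a model of an induced subgraph of $\Gamma$, each with at most $s$ nodes. The set $T$ has at most $\alpha|T|$ neighbors in $C$. Initially all nodes are in $C$. While the model is incomplete and $|C|>n'/2$, perform the first step that applies.
\begin{enumerate}
\item If a nonempty $Y\subseteq C$ with $|Y|\le|C|/2$ has at most $\alpha|Y|$ neighbors in $C\setminus Y$, move $Y$ to $T$.
\item If a branch set has no neighbor in $C$, move it to $T$ and drop its node from the model.
\item Otherwise, balls in $F[C]$ grow by a factor $1+\alpha$ until they exceed $|C|/2$. So any two nodes of $C$ are joined in $F[C]$ by a path with at most $2\log_{1+\alpha}n+1$ nodes. Take a missing node $v$ of $\Gamma$. For each of its at most $2q$ neighbors in the model, pick a node of $C$ adjacent to that branch set; if there is no such neighbor, pick any node of $C$. Join the picked nodes to one of them by short paths, and let the union be $B_v$.
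\end{enumerate}
Each step enlarges $T$, or keeps $T$ and enlarges the model, so the process stops. If the model is incomplete at the end, then $|C|\le n'/2$. Also $|T|\le3n'/4$: before the last step we had $|C|>n'/2$, and that step either kept $T$ unchanged or kept half of $C$. Delete $B$ and the neighbors of $T$ in $C$. Every remaining component lies within $T$ or within $C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:power}]
Define the constants
\[
\gamma=\frac{\varepsilon}{4D},\quad J=\Big\lceil\frac1\gamma\Big\rceil\Big\lceil\log_{4/3}\frac1\gamma\Big\rceil,\quad\alpha=\frac{\varepsilon}{16DJ}.
\]
Let $r=\lceil\sqrt{\log n}\,\rceil$ and $q=\lfloor n^{1/(r+3)}/4\rfloor$. Then $s=O(q\log n)$ in Lemma~\ref{lem:sep}, and $\ell q^rs\le\alpha n$ for large $n$. Note that $m\ge n/2$.

Let $G_0$ be the subgraph induced by the nodes of degree at most $D$. Suppose that $G_0$ has no model of $\Gamma$ with branch sets of at most $s$ nodes. In rounds, apply Lemma~\ref{lem:sep} to every component with more than $\gamma n$ nodes. Each round treats at most $1/\gamma$ components, and none is left after $\lceil\log_{4/3}(1/\gamma)\rceil$ rounds. We delete at most $2\alpha nJ$ nodes, which meet at most $\varepsilon n/8\le\varepsilon m/4$ edges.

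Make each remaining component a community, and every other node of $G$ a singleton. At most $\varepsilon m/2$ edges join different communities. Each community has volume at most $\varepsilon m/2$, so the squared volumes sum to at most $(2m)^2\varepsilon/4$. The modularity is therefore at least $1-3\varepsilon/4$, contrary to the assumption.

So the model exists, and its branch sets have volume at most $b=Ds$. The left side of (\ref{eq:load}) is
\[
O(r^22^rq^{r+3}\log^2n)=O(n\,2^{-r}r^2\log^2n)=o(n).
\]
Lemma~\ref{lem:hard} applies. For large $n$, the size is at least
\[
\Big(\frac q2\Big)^{2r+1}\ge n^{2-5/(r+3)}\,2^{-4(2r+1)}\ge n^2\,2^{-14\sqrt{\log n}}.
\]
\end{IEEEproof}

\section{Discussion}
\label{sec:dis}
We have shown that auxiliary variables and new constraints cannot substantially improve on the sparse metric. Its size $O(mn)$ is optimal in the worst case. Its vertex-cut refinement is nearly optimal on each graph whose connectivity is carried by short paths. On power-law networks with $\beta>2$, nearly quadratic size is unavoidable even when the degrees are built into the program, unless the modularity is close to one. Some exception of this kind is needed, since a graph with bounded components has a fixed-degree formulation of linear size.

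The results have limits. They concern programs whose constraints are chosen before the edge weights are read, so they do not bound the work of a cutting-plane method on one instance. Theorems~\ref{thm:kappa} and~\ref{thm:power} use weighted networks with loops, whereas Theorem~\ref{thm:unw} needs only unweighted ones. Theorems~\ref{thm:unw} and~\ref{thm:kappa} apply to every program that is at least as strong as LP$_{\rm complete}$, but Theorem~\ref{thm:power} requires the same value. None of them excludes a smaller program with a slightly weaker bound.

Two questions remain open. We have not proved that $\size(G)=\kappa(G)\,n^{\pm o(1)}$ for all connected graphs, since (\ref{eq:kappa}) gives nothing when the disjoint paths have polynomial length. We also do not know whether the loss $2^{O(\sqrt{\log n})}$ in Theorem~\ref{thm:power} can be removed.

\end{document}
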